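\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Group-Sparse CP Decomposition under Arbitrary Missing Patterns:\\ the Sharp Worst-Case Penalty for Complex Gaussian Noise}
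\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-sparse CP decomposition estimates the rank of an incomplete noisy tensor by charging a penalty $\lambda$ for each component. We determine, to leading order, how large $\lambda$ must be for complex data with an arbitrary pattern of missing entries. The order $N\ge3$ is fixed, the sum $n$ of the dimensions is large, and the noise is Gaussian with variance $\sigma^2$ and independent of the pattern. We show that on any pattern, and simultaneously for all $k$, complex tensors of rank $k$ fit at most $\sigma^2k(\Theta+o(n))$ of the noise energy with high probability, where $\Theta$ is an explicit function of the dimensions. Complete data attain this bound for fixed $k$ and comparable dimensions. We deduce that, whatever the initial rank, the model does not overestimate a true rank $r$ once $2\lambda/\sigma^2$ exceeds $(r+1)\Theta-rn$ by a margin $\varepsilon(r+1)n$. For fixed $r$ and comparable dimensions, no smaller level works for all patterns. For real data the level $2(r+1)\Theta$ suffices with a similar margin, and the factor two is optimal as the order grows. The main tool is a nonasymptotic comparison between arbitrary linear observations and complete data, proved by counting polynomials and applying a holomorphic Morse inequality.
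\end{abstract}

\section{Introduction}

Deciding how many components are present is a basic difficulty of CANDECOMP/PARAFAC (CP) decomposition, for the real data of chemometrics as well as the complex data of signal processing. Let $\F$ be $\R$ or $\C$, let $\cX^*\in\F^{n_1\times\cdots\times n_N}$ have CP rank $r$, and put $n=n_1+\dots+n_N$. We observe
\begin{equation}\label{data}
\cY_\omega=\cX^*_\omega+\sigma\cE_\omega,\qquad \omega\in\Omega,
\end{equation}
where $\cE$ is standard Gaussian noise and $\Omega$ is the set of observed positions. The task is to find $r$ and a corresponding decomposition, starting from an initial rank $R$ that may be much too large.

Wang et al.\ \cite{Wang} proposed to estimate the rank of a complete tensor by penalizing the number of nonzero columns of one factor matrix. Chen, Bai, Wei and Wang \cite{Chen} extended this model to incomplete tensors. For Bernoulli sampling and a discretized set of candidates with entries of size $O(L)$, they proved an error bound with a regularization parameter $\lambda$ of order $(\sigma^2+L^2)n\log n$; see also Jain et al.\ \cite{Jain}. They observed that $\lambda$ is harder to choose when entries are missing, tuned it by an empirical rule, and asked for a global recovery theory. Their bound does not say which rank is selected.

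As in the theory of minimal penalties of Birg\'e and Massart \cite{BM}, the right $\lambda$ is governed by the amount of noise that a superfluous component can fit. For one component and complete data, this is the squared injective norm of a Gaussian tensor. For equal dimensions, Dartois and McKenna \cite{DM} bounded it from above over $\R$ and $\C$, and Bates and Sohn \cite{BS} proved the matching real lower bound. For real tensors with unequal dimensions, Subag \cite{Subag} computed it assuming the convergence of certain free energies, whose limits Chen and Mourrat \cite{CM} have since identified. For higher ranks, covering arguments give bounds with unspecified constants and additional terms or logarithms \cite{ZK,Zhou}.

The exact calculations rely on rotation invariance, which a missing pattern destroys. Moreover, the factors in the model are not bounded. A component can be huge on unobserved entries, and several huge components can nearly cancel \cite{dSL}. This leads to the following question. What is the smallest regularization parameter that prevents overestimation of the rank for every missing pattern and every initial rank?

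We answer it, to leading order, for complex data. The answer involves
\begin{equation}\label{theta}
\Theta=\Theta(n_1,\dots,n_N)=\inf_{d_1,\dots,d_N>0}\Big(1+\sum_{i=1}^Nd_i\Big)\sum_{i=1}^Nn_i\log\Big(1+\frac1{d_i}\Big),
\end{equation}
which is a rewriting of Subag's constant. For a third-order cube, $\Theta\approx8.237\,n_1$. The idea of the proof is that a missing pattern only changes the inner product on the tensor space. The probability of a large spurious fit is controlled by the dimension of a space of polynomials, and this dimension does not depend on the inner product. It can therefore be estimated with the inner product of complete data.

\subsection{Contributions}
Unless stated otherwise, $N\ge3$ is fixed, $n$ is large, and statements hold with high probability.

\begin{itemize}
\item We prove a nonasymptotic comparison theorem for complex Gaussian noise and arbitrary linear observations (Theorem~\ref{compare}). It implies that, on any pattern and for all $k$, complex tensors of rank $k$ fit at most $\sigma^2k(\Theta+o(n))$ of the noise energy (Theorem~\ref{energy}). No incoherence, boundedness or discretization is assumed. For fixed $k$ and comparable dimensions, complete data attain the bound (Lemma~\ref{complete}).

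\item For complex data, we show that the critical worst-case parameter at true rank $r$ is
\[
\lambda^*=\frac{\sigma^2}{2}\big((r+1)\Theta-rn\big).
\]
Slightly above $\lambda^*$, the model does not overestimate the rank, uniformly in $\Omega$, $R$, $r$ and $\cX^*$. It selects exactly $r$ if $R\ge r$ and the observed part of $\cX^*$ is separated from lower ranks (Theorem~\ref{main}). For fixed $r$ and comparable dimensions, some pattern and signal cause overestimation slightly below $\lambda^*$ (Theorem~\ref{sharp}). We also bound the error on the observed entries, with no logarithm and no dependence on $R$.

\item For real data, a parameter slightly above $\sigma^2(r+1)\Theta$ suffices for every pattern. For equal dimensions, this level is optimal up to a factor tending to one as $N\to\infty$. The complex bound on fitted noise fails over $\R$ already for $N=3$ (Theorem~\ref{real}).
\end{itemize}

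\subsection{Organization}
Section 2 fixes notation, and Section 3 states the model. Section 4 proves the comparison theorem, the error bound and the rank guarantee. Section 5 proves sharpness, and Section 6 concludes. Two asymptotic calculations are deferred to the appendices.

\section{Preliminaries}

We write $\ip ab=\sum_j a_j\overline{b_j}$ and use $\|\cdot\|$ for Euclidean and Frobenius norms. The restriction of $\cX$ to $\Omega$ is $\cX_\Omega$, and $\rank$ means CP rank over $\F$. A standard Gaussian vector has independent real, or circular complex, Gaussian entries with $\E|g|^2=1$. For a Hermitian matrix $\mathbf M$, let $\det_+\mathbf M=\det\mathbf M$ if $\mathbf M$ is positive definite, and $0$ otherwise. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $N$ and on a tolerance $\varepsilon\in(0,1)$.

\begin{definition}[Fitted noise energy]
Let $\bS\subset\F^m$ be closed under scalar multiplication and let $\mathbf g$ be standard Gaussian. Set
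\[
\Gamma(\bS)=\sup_{w\in\bS}\big(2\re\ip{\mathbf g}w-\|w\|^2\big)=\sup_{w\in\bS,\ \|w\|\le1}|\ip{\mathbf g}w|^2 .
\]
With $\mathbf g=\cE_\Omega$, we write $\Gamma_k(\Omega)=\Gamma(\{\cX_\Omega:\rank\cX\le k\})$.
\end{definition}

The quantity $\Gamma$ is unchanged by taking closures and is additive over Cartesian products. Its square root is a $1$-Lipschitz function of $\mathbf g$.

\begin{lemma}\label{thetalem}
\textbf{(i)} The function $\Theta$ is continuous and homogeneous of degree one on $[0,\infty)^N$, and $n\le\Theta\le Cn$.

\textbf{(ii)} Let $N\ge3$, $\alpha_i>0$ and $\sum\alpha_i=1$. The infimum defining $\theta=\Theta(\alpha)$ is attained. At a minimizer, put $U=1+\sum d_i$, $V=\sum\alpha_i\log(1+1/d_i)$ and $\gamma=V/U$. Then
\begin{equation}\label{stat}
\theta=\gamma U^2,\qquad \alpha_i=\gamma d_i(1+d_i),\qquad \sum_i\frac{d_i}{1+2d_i}<1 .
\end{equation}
\end{lemma}

\begin{proof}
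(i) As an infimum of linear functions, $\Theta$ is homogeneous, concave and upper semicontinuous. A finite concave function on a polyhedron is also lower semicontinuous. The bounds follow from $(1+d)\log(1+1/d)\ge1$ and from the choice $d_i=1$.

(ii) The product $UV$ tends to infinity if some $d_i\to0$, or if one coordinate tends to infinity while another stays bounded. If all coordinates tend to infinity, Cauchy--Schwarz gives $\liminf UV\ge A^2$, where $A=\sum\sqrt{\alpha_i}$. However, $d_i=s\sqrt{\alpha_i}$ gives $UV=A^2+A(1-N/2)/s+O(s^{-2})<A^2$ for large $s$. Thus a minimizer exists, and stationarity gives the formula for $\alpha_i$. Substituting it into $V=\gamma U$ yields $\sum_i[d_i(1+d_i)\log(1+1/d_i)-d_i]=1$. The last claim follows from $\log(1+1/d)>2/(1+2d)$.
\end{proof}

We use the following form of the holomorphic Morse inequalities. Here $h^0$ is the dimension of the space of holomorphic sections.

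\begin{theorem}[Demailly \cite{Dem}]\label{morse}
Let $B$ be a holomorphic line bundle on a compact complex manifold of dimension $p$, and let $\vartheta$ be the first Chern form of a smooth Hermitian metric on $B$. Then, as $s\to\infty$,
\[
h^0(B^{\otimes s})\le\frac{s^p}{p!}\int_{\{\vartheta>0\}}\vartheta^p+o(s^p).
\]
\end{theorem}

\section{The group-sparse CP model for incomplete tensors}

The model of \cite{Chen}, written over $\F$, is
\begin{equation}\label{model}
\min_{\mathbf A^{(i)}\in\F^{n_i\times R}}\ \frac12\big\|(\cY-[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!])_\Omega\big\|^2+\lambda\|\mathbf A^{(N)}\|_{2,0}
\quad\text{s.t. }\|\mathbf a^{(i)}_j\|=1\ \ (i<N,\ j\le R).
\end{equation}
Here $[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!]=\sum_j\mathbf a_j^{(1)}\circ\dots\circ\mathbf a_j^{(N)}$, and $\|\cdot\|_{2,0}$ counts nonzero columns. The pattern $\Omega$ is deterministic. A random pattern independent of $\cE$ is covered by conditioning.

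The infimum in \eqref{model} need not be attained, so we define the selected rank through optimal values. Let
\begin{equation}\label{Gk}
G_k=\sup_{\rank\cX\le k}\Big(2\sigma\re\ip{\cE_\Omega}{(\cX-\cX^*)_\Omega}-\|(\cX-\cX^*)_\Omega\|^2\Big).
\end{equation}
The optimal value of \eqref{model} is $\frac12\big[\sigma^2\|\cE_\Omega\|^2-\max_{0\le k\le R}(G_k-2\lambda k)\big]$. We call every maximizing $k$ a \emph{selected rank}. The number of nonzero columns of $\mathbf A^{(N)}$ is a selected rank at any global minimizer, and eventually along any minimizing sequence. Note that $G_r\ge0$.

\section{Error bound and rank recovery}

\subsection{A comparison theorem}
In this subsection $\F=\C$ and $N\ge2$. Let $\bV$ be the cone of tensors of rank at most one in $\C^{p_1\times\dots\times p_N}=\C^m$, and put $D=\sum(p_i-1)$. Let $\mathbf H$ be a complex symmetric $D\times D$ matrix whose diagonal blocks, of sizes $p_i-1$, vanish, and whose other entries are independent standard complex Gaussians up to symmetry.

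\begin{theorem}\label{compare}
For every complex linear map $\mathcal A$ from $\C^m$ to a Euclidean space and every $u>0$,
\begin{equation}\label{KR}
\PP\big(\Gamma(\mathcal A\bV)>u\big)\le\frac1{\prod_i(p_i-1)!}\int_u^\infty e^{-t}\,\E\det\nolimits_+(t\mathbf I-\mathbf H^*\mathbf H)\,dt .
\end{equation}
\end{theorem}

The right side is the Kac--Rice expression for the expected number of local maxima above $u$ with \emph{complete} data; compare \cite{DM,DSZ}. Step 1 below uses the familiar decay of a partial Bergman kernel near the locus of prescribed vanishing \cite{RS}. The point is to use different inner products in Steps 1 and 3.

\begin{proof}
We may assume that $\mathcal A$ is injective. Indeed, for $\mathcal A_\delta v=(\mathcal Av,\delta v)$ we have $\Gamma(\mathcal A\bV)\le\liminf_{\delta\to0}\Gamma(\mathcal A_\delta\bV)$ pointwise, and Fatou's lemma applies. Give $\C^m$ the inner product $\ip zv_{\mathcal A}=\ip{\mathcal Az}{\mathcal Av}$. For $x\in(0,1)$, let $\mu(x)$ be the normalized measure of the set of unit vectors $z$ such that $|\ip zv_{\mathcal A}|^2>x$ for some unit $v\in\bV$, all with respect to this inner product. Polar coordinates give
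\begin{equation}\label{polar}
\PP\big(\Gamma(\mathcal A\bV)>u\big)=\int_u^\infty\mu(u/\rho)\,\frac{\rho^{m-1}e^{-\rho}}{(m-1)!}\,d\rho .
\end{equation}

Let $\mathcal P_s$ be the space of homogeneous polynomials of degree $s$ on $\C^m$, and define
\[
\mathcal P_{s,k}=\{P\in\mathcal P_s:\ \partial_v^kP=0\text{ for all }v\in\bV\},
\]
where $\partial_v$ is the directional derivative. These spaces do not depend on $\mathcal A$. Fix a rational $x$ and let $s\to\infty$ through values for which $xs$ is an integer.

\emph{Step 1: from volume to codimension.} Equip $\mathcal P_s$ with the $L^2$ norm of the normalized measure on the $\mathcal A$-unit sphere. Put $K(z)=\sup\{|P(z)|^2:P\in\mathcal P_{s,xs},\ \|P\|\le1\}$. Expanding in an orthonormal basis shows that $K$ has mean $\dim\mathcal P_{s,xs}$. Also $K\le\dim\mathcal P_s$ on the sphere.

Suppose that $|\ip zv_{\mathcal A}|^2=y>x$ for a unit $v\in\bV$. Take orthonormal coordinates with $v$ as the first basis vector. Every element of $\mathcal P_{s,xs}$ has degree less than $xs$ in the first coordinate. The monomials $z^\nu$ are orthogonal, with $\|z^\nu\|^{-2}=\binom s\nu\dim\mathcal P_s$. Hence
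\[
K(z)/\dim\mathcal P_s\le\PP\big(\mathrm{Bin}(s,y)<xs\big)\longrightarrow0 .
\]
By bounded convergence,
\begin{equation}\label{codim}
\mu(x)\le\liminf_{s\to\infty}\frac{\dim(\mathcal P_s/\mathcal P_{s,xs})}{\dim\mathcal P_s}.
\end{equation}

\emph{Step 2: from codimension to sections.} Let $X$ be the projectivization of $\bV$, a product of projective spaces of total dimension $D$. For $v\ne0$, let $T_v$ be the tangent space of $\bV$ at $v$. Let $L$ and $Q$ be the holomorphic bundles on $X$ with fibers $\C v$ and $\C^m/T_v$. The bundle $F=L\oplus Q$ has rank $f=m-D$.

Let $P\in\mathcal P_{s,k+1}$. Differentiating the identity $\partial_v^{k+1}P=0$ along $\bV$ gives $\partial_\tau\partial_v^kP=0$ for $\tau\in T_v$. So $\partial_v^kP$ is a polynomial on $\C^m/T_v$, and $v\mapsto\partial_v^kP$ is a section of $L^{-k}\otimes\mathrm{Sym}^{s-k}Q^*$. This section vanishes exactly when $P\in\mathcal P_{s,k}$. Since $\mathcal P_{s,s+1}=\mathcal P_s$, we obtain
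\[
\dim(\mathcal P_s/\mathcal P_{s,xs})\le\sum_{k=xs}^sh^0(L^{-k}\otimes\mathrm{Sym}^{s-k}Q^*)=h^0(L^{-xs}\otimes\mathrm{Sym}^{s-xs}F^*).
\]
Let $\mathbf P(F)$ be the bundle of lines in $F$, a compact manifold of dimension $m-1$. The last number equals $h^0(L^{-xs}\otimes\mathcal O(s-xs))$ on $\mathbf P(F)$. Since $\dim\mathcal P_s\sim s^{m-1}/(m-1)!$, Theorem~\ref{morse} and \eqref{codim} give
\begin{equation}\label{mubound}
\mu(x)\le\int_{\{\vartheta>0\}}\vartheta^{m-1},\qquad \vartheta=x\,c_1(L^{-1})+(1-x)\,c_1(\mathcal O(1)),
\end{equation}
for any choice of metrics.

\emph{Step 3: the metrics of complete data.} Use the metrics induced by the standard inner product of $\C^m$. They are invariant under the product of the unitary groups, which is transitive on $X$. It is thus enough to compute at $a=0$ in the chart
\[
v(a)=(1,a_1)\circ\dots\circ(1,a_N),\qquad a=(a_1,\dots,a_N)\in\C^D .
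\]
The vectors $v(a)$ and $\partial_bv(a)$, $1\le b\le D$, span $T_{v(a)}$ and are orthonormal at $a=0$. For $z\perp T_{v(0)}$, let $(\mathbf H_z)_{bb'}=\ip{\partial_b\partial_{b'}v(0)}z$. This matrix has the block pattern of $\mathbf H$, and its entries above the diagonal blocks are conjugates of distinct coordinates of $z$. Subtracting the projection of $z$ on $T_{v(a)}$ shows that the vector $(w\,v(a),[z])$ of $F$ has squared norm
\[
|w|^2(1+\|a\|^2)+\|z\|^2-\|\mathbf H_za\|^2+O(\|a\|^3).
\]
The form $c_1(\mathcal O(1))$ is $\frac i{2\pi}\partial\bar\partial$ of the logarithm of this expression. Normalize $|w|^2+\|z\|^2=1$. There is no term linear in $a$, so $\vartheta$ is block diagonal. On the fiber it is $1-x$ times the Fubini--Study form. On the base, relative to $c_1(L^{-1})$, its matrix is
\[
\mathbf M=\big(x+(1-x)|w|^2\big)\mathbf I-(1-x)\mathbf H_z^*\mathbf H_z .
\]
The fiber has Fubini--Study volume one, and $\int_Xc_1(L^{-1})^D=D!/\prod(p_i-1)!$. Therefore \eqref{mubound} becomes
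\[
\mu(x)\le\frac{(m-1)!\,(1-x)^{f-1}}{(f-1)!\,\prod_i(p_i-1)!}\ \E\det\nolimits_+\mathbf M ,
\]
with $(w,z)$ uniform on the unit sphere of $\C^f$. This extends to irrational $x$, because $\mu$ is monotone and the right side is continuous.

Insert this bound in \eqref{polar} and put $\rho=u+\rho'$. The powers of $\rho$ cancel, and $\rho'$ acquires the Gamma$(f)$ density, so $\sqrt{\rho'}(w,z)$ is standard Gaussian. The result is
\[
\frac{e^{-u}}{\prod_i(p_i-1)!}\,\E\det\nolimits_+\big((u+|g|^2)\mathbf I-\mathbf H^*\mathbf H\big),
\]
where $|g|^2$ is exponential with mean one and independent of $\mathbf H$. This is the right side of \eqref{KR}.
\end{proof}

\begin{remark}
For $N=2$ and $p_1\le p_2$, the determinant in \eqref{KR} is $t^{p_2-p_1}\prod_j(t-s_j)_+^2$, where the $s_j$ are the squared singular values of a Gaussian $(p_1-1)\times(p_2-1)$ matrix. By the joint density of complex Wishart eigenvalues, the right side of \eqref{KR} is then exactly the tail of the largest eigenvalue for complete data. Thus the usual largest-eigenvalue threshold for testing rank zero against rank one remains valid for the likelihood ratio statistic under every missing pattern, at every finite size.
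\end{remark}

\subsection{Analysis of the fitted noise energy}

\begin{lemma}\label{tail}
Let $N\ge3$ and $p=\sum p_i$, and let $\bS$ be any linear image of $\bV$.

\textbf{(i)} Suppose $p\to\infty$ and $p_i/p\to\alpha_i>0$. With $\theta,U$ as in Lemma~\ref{thetalem}, for each fixed $t>0$,
\[
\PP\big(\Gamma(\bS)>(\theta+t)p\big)\le\exp(-tp/U+o(p)).
\]

\textbf{(ii)} For every format with $p\ge n_0$, we have $\PP(\Gamma(\bS)>\Theta(p_1,\dots,p_N)+\varepsilon p)\le e^{-cp}$ and $\E\Gamma(\bS)\le Cp$.
\end{lemma}

The proof is in Appendix A. Put $\beta=1$ if $\F=\C$ and $\beta=2$ if $\F=\R$, and define
\[
\bS_k=\{(\cX-t\cX^*)_\Omega:\ \rank\cX\le k,\ t\in\F\}.
\]
Then $\Gamma_k(\Omega)\le\Gamma(\bS_k)$ and $G_k\le\sigma^2\Gamma(\bS_k)$.

\begin{theorem}\label{energy}
Let $N\ge3$ and $n\ge n_0$. For every $\Omega$ and $\cX^*$, with probability at least $1-e^{-cn}$,
\[
\Gamma(\bS_k)\le\beta k(\Theta+\varepsilon n)\qquad\text{for all }k\ge1 .
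\]
\end{theorem}

\begin{proof}
Let $\F=\C$. In mode $i$, stack the $k$ factor vectors and one scalar $t_i$ into a vector of length $kn_i+1$. The outer product of the stacked vectors has the $k$ components and the scalar $t=\prod t_i$ as its diagonal blocks. Hence $\bS_k$ is a linear image of the rank-one cone of format $(kn_i+1)_i$. By homogeneity and uniform continuity, $\Theta((kn_i+1)_i)=k(\Theta+o(n))$ uniformly in $k$ and in the format. Apply Lemma~\ref{tail}(ii) with a smaller tolerance and sum the probabilities $e^{-ckn}$.

For $\F=\R$, let $\cE'$ be an independent copy of $\cE$ and apply the complex result to $\cE^{\C}=(\cE+i\cE')/\sqrt2$. For real $w$ we have $\ip{\cE_\Omega}w^2\le2|\ip{\cE^{\C}_\Omega}w|^2$.
\end{proof}

We also need to know that the true components fit their share of the noise. The next lemma is an averaged relative of Klartag's tube inequality for complex analytic sets \cite{Kl}.

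\begin{lemma}\label{share}
Let $\bW\subset\C^m$ be an irreducible algebraic variety of dimension $h$ containing $0$. Put $G(z)=\max_{w\in\bW}(2\re\ip zw-\|w\|^2)$. Then $\E G(\mathbf g)\ge h$ for a standard complex Gaussian $\mathbf g$.
\end{lemma}

\begin{proof}
A maximizer $w$ is a point of $\bW$ nearest to $z$. So $z-w$ is orthogonal to the tangent cone at $w$, a complex cone of dimension $h$. The singular points of $\bW$ form a set of dimension less than $h$. Hence the $z$ with a singular maximizer form a semialgebraic set of real dimension less than $2m$, which has measure zero.

At a smooth maximizer $w$, parametrize $\bW$ locally by $w+\zeta+\phi(\zeta)$, with $\zeta$ in the tangent space and $\phi=O(\|\zeta\|^2)$ holomorphic. Let $\Pi$ be the orthogonal projection on the tangent space. Choosing $\zeta=\Pi e$ gives
\[
G(z+e)\ge G(z)+2\re\ip ew+2\re\ip{z-w}{\phi(\Pi e)}+\|\Pi e\|^2+O(\|e\|^3).
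\]
The two real parts are harmonic in $e$. The convex function $G$ is twice differentiable almost everywhere, so $\Delta G\ge4h$ almost everywhere. The singular part of $\Delta G$ is nonnegative, so the inequality also holds for distributions. Therefore $\frac d{dt}\E G(\sqrt t\,\mathbf g)\ge h$, and $G(0)=0$.
\end{proof}

\subsection{Analysis of the model}

\begin{theorem}\label{main}
Let $N\ge3$ and $n\ge n_0$. Consider \eqref{data} and \eqref{model} with any pattern $\Omega$, any $\cX^*$ of rank $r\ge0$, and any $R\ge r$. The following assertions hold with probability at least $1-C/n$.

\textbf{(i)} Suppose $2\lambda\ge\beta\sigma^2(\Theta+\varepsilon n)$. Take any feasible point whose objective value is at most that of $\cX^*$. If it represents the tensor $\widehat\cX$ and has $\|\mathbf A^{(N)}\|_{2,0}=k$, then
\[
\|(\widehat\cX-\cX^*)_\Omega\|^2+2\lambda k\le C\lambda r .
\]

\textbf{(ii)} Every selected rank is at most $r$, provided that
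\begin{equation}\label{lam}
\frac{2\lambda}{\sigma^2}\ge
\begin{cases}(r+1)(\Theta+\varepsilon n)-rn,&\F=\C,\\ 2(r+1)(\Theta+\varepsilon n),&\F=\R.\end{cases}
\end{equation}

\textbf{(iii)} If \eqref{lam} holds and $\|(\cX-\cX^*)_\Omega\|^2\ge12\lambda r$ whenever $\rank\cX<r$, then $r$ is the only selected rank.
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. We work on the event of Theorem~\ref{energy} with tolerance $\varepsilon'=\varepsilon/4$.

(i) The case $k=r=0$ is trivial. Otherwise put $a=\|(\widehat\cX-\cX^*)_\Omega\|$ and $\kappa^2=(\Theta+\varepsilon'n)/(\Theta+\varepsilon n)\le1-c$. The error lies in $\bS_{k+r}$, so comparing objective values gives
\[
a^2+2\lambda k\le2\lambda r+2\kappa a\sqrt{2\lambda(k+r)}\le4\lambda r+\kappa(a^2+2\lambda k).
\]
Rearranging proves the claim.

(ii) It suffices to show that $G_k-G_r<2\lambda(k-r)$ for all $k>r$. If $\F=\R$ or $r=0$, this follows from $G_r\ge0$, Theorem~\ref{energy} and $k\le(r+1)(k-r)$.

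Now let $\F=\C$ and $r\ge1$. The closure $\bW$ of $\{(\cX-\cX^*)_\Omega:\rank\cX\le r\}$ is an irreducible variety containing $0$. Let $h\le rn$ be its dimension. Lemma~\ref{share} gives $\E G_r\ge h$. Almost everywhere, the gradient of $G_r$ in the noise is $2w$, where $w$ is the maximizer. Since $G_r\ge0$, we have $\|w\|^2\le4\Gamma(\bS_r)$. The Gaussian Poincar\'e inequality and Lemma~\ref{tail}(ii) thus give $\operatorname{Var}G_r\le Crn$. With probability at least $1-C/n$,
\begin{equation}\label{low}
G_r\ge h-\varepsilon'rn .
\end{equation}

Next we show that the deficiency $\delta=rn-h$ also lowers $G_k$. For $k>r$, the set $\bS_k$ has dimension at most $h+(k-r)n+1$. It is a linear image of a rank-one cone of dimension $kn+1$. We can therefore choose $\delta$ coordinates on this cone that are algebraically independent over the function field of $\overline{\bS_k}$. After appending them to the linear map, the image is dense in $\overline{\bS_k}\times\C^\delta$. Let $\mathbf g\in\C^\delta$ be an independent standard Gaussian vector. As in Theorem~\ref{energy}, with probability at least $1-e^{-cn}$,
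\[
\Gamma(\bS_k)+\|\mathbf g\|^2\le k(\Theta+\varepsilon'n)\qquad\text{for all }k>r.
\]
Also $\|\mathbf g\|^2\ge\delta-\varepsilon'rn$ with probability at least $1-C/n$. Combining these bounds with \eqref{low},
\[
G_k-G_r\le(k-r)(\Theta+\varepsilon'n)+r(\Theta-n+3\varepsilon'n).
\]
Since $\Theta\ge n$ and $k-r\ge1$, the right side is less than $2\lambda(k-r)$.

(iii) Let $r\ge1$. Condition \eqref{lam} gives $\Gamma(\bS_r)\le2\lambda r$. Hence, for $k<r$,
\[
G_k\le\sup_{a\ge\sqrt{12\lambda r}}\big(2a\sqrt{2\lambda r}-a^2\big)<-2\lambda r\le G_r-2\lambda r .
\]
So no $k<r$ is selected.
\end{proof}

\begin{remark}
The proofs use only the linearity of $\cX\mapsto\cX_\Omega$. They apply to any linear measurements, and so also to correlated Gaussian noise with known nonsingular covariance, once the loss is whitened.
\end{remark}

\section{Sharpness of the regularization parameter}

Throughout this section, $r$ is fixed and $n\to\infty$.

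\subsection{Complex data}

\begin{lemma}\label{complete}
Let $\F=\C$, $N\ge3$ and $n_i/n\to\alpha_i>0$, and let all entries be observed. For each fixed $k\ge1$, we have $\Gamma_k(\Omega)/(k\Theta)\to1$ in probability.
\end{lemma}

The proof is in Appendix B. The next construction ties the $r$ true components down in such a way that one extra component releases all of them.

\begin{lemma}\label{lock}
Let $\F$ be $\R$ or $\C$, let $N\ge3$, and let $\Omega'$ be a pattern of format $(n_i-3r)_i$. There are a pattern $\Omega\supset\Omega'$ of format $(n_i)_i$ and a tensor $\cX^*$ of rank $r$ with the following property. With probability tending to one, every selected rank exceeds $r$ whenever $R>r$ and
\[
0<2\lambda\le\sigma^2\big(\Gamma_{r+1}(\Omega')-rn-\varepsilon n\big).
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$. For $r=0$, use $\Omega=\Omega'$ and $\cX^*=0$. For $r\ge1$, add indices $a_s,b_s,c_s$, $1\le s\le r$, to every mode, and call the old indices free. Besides $\Omega'$, observe the following positions, for all modes $i$ and all $s,t\le r$:
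\begin{enumerate}
\item every position whose indices all belong to $\{a_1,\dots,a_r\}$;
\item $b_s$ in mode $i$, with $a_t$ in all other modes;
\item $c_s$ in mode $i$, with either $b_s$ in all other modes, or $a_t$ in all other modes and $t\ne s$;
\item any free index in mode $i$, with $c_s$ in mode $i+1$ (cyclically) and $a_s$ in the remaining modes.
\end{enumerate}
This adds $rn+O(1)$ positions. In each factor matrix, let the rows $a_s,b_s,c_s$ equal the basis vector $e_s\in\F^r$ and let the free rows vanish. Let $\cX^*$ be $T$ times the resulting tensor, where $T$ will be large.

With $r+1$ components, give the rows $a_s,b_s,c_s$ the values $e_s$, $e_s+e_{r+1}$ and $e_{r+1}$, respectively. This reproduces $\cX^*/T$ on all added positions, whatever the free rows are. For positions of type 4, the reason is that $N\ge3$ and that $e_s,e_{r+1}$ have disjoint supports. Hence $G_{r+1}\ge\Gamma_{r+1}(\Omega')$.

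Now fix $n$ and the noise, and let $T\to\infty$. A tensor $\cX$ of rank at most $r$ with a nonnegative value in \eqref{Gk} satisfies $\|(\cX-\cX^*)_\Omega\|\le2\|\cE_\Omega\|$. So the block of type 1 of $\cX/T$ tends to the diagonal unit tensor. The rank-$r$ decomposition is unique and continuous near this tensor, since it is obtained by diagonalizing a matrix pencil with simple eigenvalues. After permuting and rescaling columns, the rows $a_s$ of the factors of $\cX/T$ therefore tend to $e_s$.

The positions of types 2, 3 and 4 now give, in turn, linear systems for the rows $b_s$, the rows $c_s$ and the free rows. Each coefficient matrix tends to the identity. So the rows $b_s,c_s$ tend to $e_s$, and the free rows are $O(1/T)$. Thus $\cX_{\Omega'}=O(T^{1-N})$, and
\[
\limsup_{T\to\infty}G_r\le\|\cE_{\Omega\setminus\Omega'}\|^2 .
\]
The right side is $rn+o(n)$ in probability. Moreover, $G_k\to-\infty$ for $k<r$, because an unfolding of the diagonal block of $\cX^*$ has $r$ singular values equal to $T$. Choose $T$ sufficiently large in terms of $n$. Then, with probability tending to one, $G_{r+1}-2\lambda(r+1)>G_k-2\lambda k$ for all $k\le r$ and all $\lambda$ in the stated range.
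\end{proof}

\begin{theorem}\label{sharp}
Let $\F=\C$, $N\ge3$ and $n_i/n\to\alpha_i>0$. Fix $r\ge0$ and $\varepsilon>0$. There are patterns and tensors of rank $r$ such that, with probability tending to one, every selected rank exceeds $r$ whenever $R>r$ and
\[
0<2\lambda\le\sigma^2\big((r+1)\Theta-rn-\varepsilon n\big).
\]
For $r=0$, the complete pattern has this property.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lock} with tolerance $\varepsilon/2$ to the complete pattern $\Omega'$. Then use Lemma~\ref{complete} and the continuity of $\Theta$.
\end{proof}

\subsection{Real data}

\begin{theorem}\label{real}
Let $\F=\R$.

\textbf{(i)} Fix $r\ge0$, $\varepsilon\in(0,1)$ and a sufficiently large $N\ge N_0(\varepsilon)$. Let $n_1=\dots=n_N\to\infty$. There are patterns and tensors of rank $r$ such that, with probability tending to one, every selected rank exceeds $r$ whenever $R>r$ and $0<\lambda\le(1-\varepsilon)\sigma^2(r+1)\Theta$.

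\textbf{(ii)} Let $N=3$, $n_1=n_2$, $n_3\to\infty$ and $n_3=o(n_1)$. There are an absolute constant $c>0$ and patterns such that $\Gamma_1(\Omega)\ge(1+c)\Theta$ with probability tending to one.
\end{theorem}

\begin{proof}
Put $M=N-1$ and fix a large integer $\ell$. A \emph{block} consists of the positions
\[
(j_1,\dots,j_M,\ j_1+\dots+j_M),\qquad j\in\{0,\dots,\ell-1\}^M .
\]
Let $\Omega'$ consist of as many blocks as fit, using disjoint indices in the first $M$ modes and common indices in the last mode.

In each block, choose a monotone lattice path between the two extreme corners and number its steps $1,2,\dots$. Let $x_i(j)$ be the sum of the numbers of its first $j$ steps in direction $i$. If $k=\sum j_i$, then $\sum_ix_i(j_i)$ is a sum of $k$ distinct positive integers. It is therefore at least $k(k+1)/2$, with equality exactly on the path. Take factor entries $b_{ij}t^{x_i(j)}$ in mode $i\le M$ and $t^{-k(k+1)/2}$ in the last mode. As $t\to0$, the rank-one tensor tends to $\prod_ib_{ij_i}$ on the paths and to zero elsewhere on $\Omega'$. Each step introduces a new $b_{ij}$, so the values on the paths can be arbitrary nonzero numbers. Consequently, $\Gamma_q(\Omega')$ is at least the sum of $\cE_\omega^2$ over the union of any $q$ paths in each block. The blocks are independent, so the law of large numbers reduces the problem to an expectation in one block.

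(i) For $s=0,\dots,r$, let path $s$ make $3s$ steps in the first direction, followed by $\ell-1-3r$ rounds, and then complete it arbitrarily. A round uses every direction once, and at each step it takes the unused direction with the largest $\cE_\omega^2$. No position is inspected twice, and the rounds of different paths are disjoint because $|j_1-j_2-3s|\le1$. The expected maximum of $l$ independent $\chi_1^2$ variables is $(2+o(1))\log l$. Thus a round has expected weight $(2+o_N(1))M\log M$.

For $N\ge N_0(\varepsilon)$ and $\ell$ large, it follows that $\Gamma_{r+1}(\Omega')\ge2(1-\varepsilon/2)(r+1)n\log N$ with probability tending to one. Taking $d_i=1/(N\log N)$ in \eqref{theta} gives $\Theta\le(1+o_N(1))n\log N$. Lemma~\ref{lock} completes the proof.

(ii) Letting $d_1=d_2\to\infty$ shows that $\Theta(1,1,0)\le4$, so $\Theta\le(4+o(1))n_1$. It suffices to show that, for large $\ell$, the best path in one block has expected weight at least $(4+c')\ell$ with $c'>0$ absolute. We use the modification argument of van den Berg and Kesten \cite{BK}.

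Write $\cE_\omega^2=e_\omega(1+\cos\varphi_\omega)$, where the $e_\omega$ are exponential with mean one, the $\varphi_\omega$ are uniform angles, and all are independent. By Rost's theorem \cite{Rost}, the path $\pi$ of largest $e$-weight has $e$-weight $(4+o(1))\ell$ in probability. A fixed path has $e$-weight above $3\ell$ with exponentially small probability. Counting paths with few turns shows that, for some $\delta>0$, the path $\pi$ has at least $\delta\ell$ turns with probability tending to one.

For each path with that many turns, fix $\lceil\delta\ell/2\rceil$ pairwise nonconsecutive turns. Each can be flipped to the opposite corner of its unit square, independently of the others. Call a turn bad if its $e$-weight exceeds $1/\eta$ or the opposite corner has $e$-weight below $\eta$. These events are independent and have probability at most $2\eta$. For small $\eta$, at least half of the chosen turns are bad with probability at most $(8\eta)^{\delta\ell/4}$, which is $o(4^{-\ell})$. Hence, with probability tending to one, $\pi$ has at least $\delta\ell/4$ chosen turns that are not bad.

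Given $e$, the expected $\cE^2$-weight of $\pi$ equals its $e$-weight. Taking the better corner at each of these turns adds an expected amount bounded below by a positive function of $\eta$. This proves the claim.
\end{proof}

\section{Conclusions}
For complex Gaussian noise, complete data are asymptotically the worst case for the amount of noise that a CP component can fit. Missing entries can still raise the penalty needed for rank selection, because one extra component may release the true ones. For fixed $r$ and comparable dimensions, the two effects give the worst-case parameter $\frac{\sigma^2}2((r+1)\Theta-rn)$ to leading order. For real data, the level $\sigma^2(r+1)\Theta$ is sufficient, and it is optimal for equal dimensions as the order grows. We have not determined the exact real constant at a fixed order. The rank guarantees concern global optimal values rather than a particular algorithm, and the error bound concerns the observed entries, as it must for an arbitrary pattern.

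\appendix
\section{The proof of Lemma \ref{tail}}

\textbf{(i)} We first identify the limiting spectrum of $\mathbf H^*\mathbf H/D$. In Wigner's moment expansion, the leading terms are plane rooted trees whose vertices are colored by modes. Adjacent colors are distinct, and color $i$ has weight $\alpha_i$. The limiting moments $m_k$ of the expected spectral measure therefore satisfy $\sum_km_kw^k=\sum_i\alpha_ig_i(w)$, where the power series $g_i$ solve
\begin{equation}\label{qve}
g_i=\Phi_i(g):=\Big(1-w\sum_{j\ne i}\alpha_jg_j\Big)^{-1}.
\end{equation}

At $w=1/\theta$, the vector $\bar g_i=U/(1+d_i)$ solves \eqref{qve}, because \eqref{stat} gives $\alpha_i\bar g_i/\theta=d_i/U$. Iterating the monotone map $\Phi$ from $0$ shows that the series converge there and that $g(1/\theta)\le\bar g$. So the expected spectral measure converges to a probability measure $\nu$ on $[0,\theta]$.

By convexity, $0\le\bar g-g(1/\theta)\le\Phi'(\bar g)(\bar g-g(1/\theta))$. The matrix $\Phi'(\bar g)$ is diagonally similar to the matrix $J$ with $J_{ij}=d_j/(1+d_i)$ for $j\ne i$ and $J_{ii}=0$. For $y_j=1/(1+2d_j)$, the last inequality of \eqref{stat} says that $Jy<y$ coordinatewise. Hence the spectral radius is less than one, and $g(1/\theta)=\bar g$.

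For $0\le w\le1/\theta$ we have
\begin{equation}\label{pot}
-\int\log(1-wy)\,d\nu(y)=2\sum_i\alpha_i(\log g_i-g_i+1)+w\sum_{i\ne j}\alpha_i\alpha_jg_ig_j=\sum_i\alpha_i(2\log g_i-g_i+1).
\end{equation}
The second equality follows from \eqref{qve}. For the first, note that \eqref{qve} makes the middle expression stationary in $g$. Applying $w\,d/dw$ to either side thus gives $\sum\alpha_i(g_i-1)$, and both sides vanish at $w=0$.

For $u\ge\theta+t$, put $\phi_u(y)=\log(1-\min(y,\theta)/u)$. Then
\[
\det\nolimits_+(uD\,\mathbf I-\mathbf H^*\mathbf H)\le(uD)^D\exp\big(\tr\phi_u(\mathbf H^*\mathbf H/D)\big).
\]
The functions $s\mapsto\phi_u(s^2)$ are uniformly bounded and uniformly Lipschitz. By the Hoffman--Wielandt inequality, the trace is an $O(1)$-Lipschitz function of the Gaussian entries. Its exponential moment is therefore at most $\exp(D\int\phi_u\,d\nu+o(D))$, uniformly in $u$. By Stirling's formula, the integrand of \eqref{KR} at $uD$, including the factorials, is at most $\exp(D\Sigma(u)+o(D))$, where
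\[
\Sigma(u)=1-u-\sum_i\alpha_i\log\alpha_i+\int\log(u-y)\,d\nu(y).
\]
This function is concave on $[\theta,\infty)$. Using \eqref{stat}, \eqref{pot} and $\sum\alpha_i\bar g_i=\theta-V$, we find
\[
\Sigma(\theta)=\sum_i\alpha_i\log\frac{\gamma(1+d_i)^2}{\alpha_i}-V=0,\qquad
\Sigma'(\theta)=-1+\frac1\theta\sum_i\alpha_i\bar g_i=-\frac1U .
\]
Hence $\Sigma(u)\le-(u-\theta)/U$. Integration over $u\ge\theta+t$ proves (i), since $D=p-N$.

\textbf{(ii)} Take any sequence of formats and maps with $p\to\infty$, and pass to a subsequence along which the proportions converge. Enlarge each $p_i$ by $\lceil\delta p\rceil$. The set $\bS$ is also a linear image of the larger rank-one cone, whose limiting proportions are positive. For small $\delta$, part (i) and the continuity of $\Theta$ give $\PP(\Gamma(\bS)>\Theta(p_1,\dots,p_N)+\varepsilon p/2)\to0$. So this probability is at most $1/2$ for all formats and maps with $p\ge n_0$. Gaussian concentration of $\sqrt\Gamma$ about its median proves both assertions. \qed

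\section{The proof of Lemma \ref{complete}}

The upper bound is Theorem~\ref{energy}. Let $\|\cE\|_{\inj}=\sqrt{\Gamma_1(\Omega)}$. By concentration, the lower bound for $k=1$ amounts to
\[
\mu:=\liminf_n\E\|\cE\|_{\inj}/\sqrt n\ge\sqrt\theta .
\]
We plant a barely detectable signal and use its posterior mean as a test tensor. The link between detection thresholds and ground states appears in \cite{JLM}, and the use of convexity follows the approach to inference of \cite{CMX}.

\emph{Step 1: a planted model.} Let $x_i\in\C^{n_i}$ have independent circular Gaussian entries of variance $1/n_i$, and put $\cX=x_1\circ\dots\circ x_N$. With independent standard Gaussian vectors $z_i$, observe
\[
\cY=\sqrt{\tau n}\,\cX+\cE,\qquad y_i=\sqrt{\eta_in}\,x_i+z_i .
\]
Let $Z$ be the likelihood ratio of the observations against pure noise, and put $f_n(\tau,\eta)=n^{-1}\E\log Z\ge0$. Let $m_i$ be the posterior mean of $x_i$, and let $(x_i')$ be an independent posterior sample. Given the observations, $(x_i)$ and $(x_i')$ have the same law. In particular, $\|x_i\|$, $\|x_i'\|$ and $\|m_i\|$ have bounded moments of every order.

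The standard derivative formulas for Gaussian channels \cite{PP} give
\[
\partial_\tau f_n=\E\prod_i\ip{x_i}{x_i'},\qquad\partial_{\eta_i}f_n=\E\|m_i\|^2,\qquad\partial_a\partial_bf_n=2n\,\E\|\mathbf C_{ab}\|^2 .
\]
Here $a,b$ range over the $N+1$ channels, and $\mathbf C_{ab}$ is the posterior cross-covariance of their inputs in real coordinates. The first derivatives lie in $[0,1]$, and the Hessian is positive semidefinite by the Schur product theorem. Pass to a subsequence that realizes $\mu$ and along which $f_n$ converges locally uniformly to a convex function $f$. Direct calculation gives
\[
f(0,\eta)=\sum_i\big(\eta_i-\alpha_i\log(1+\eta_i/\alpha_i)\big).
\]

The law of $\cY$ has relative entropy $nf_n(\tau,0)$ with respect to that of $\cE$. The Gaussian transport inequality for $1$-Lipschitz functions therefore yields
\begin{equation}\label{transport}
\limsup_n\E\|\cY\|_{\inj}/\sqrt n\le\mu+\sqrt{f(\tau,0)} .
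\end{equation}
The left side is at least $\sqrt\tau$, and $\mu$ is finite. So $\tau_c=\sup\{\tau:f(\tau,0)=0\}$ is finite.

\emph{Step 2: concentration of overlaps.} Let $(\tau,\eta)$ be an interior point at which $f$ is differentiable, and put $q_i=\partial_{\eta_i}f$. Average the diagonal second derivatives over a cube of side $n^{-1/2}$ at $\eta$. This gives points $\eta^{(n)}\to\eta$ at which $\E\|\mathbf C_{ii}\|^2\to0$ for all $i$. We work at these points. Convexity gives $\nabla f_n\to\nabla f$. The covariance bound shows that $\ip{x_i}{x_i'}$, $\ip{m_i}{x_i}$ and $\ip{m_i}{x_i'}$ all differ from $\|m_i\|^2$ by $o(1)$ in $L^2$.

To see that $\|m_i\|^2$ concentrates, increase $\eta_i$ by $\delta$ through the additional observation $x_i\,ds+dB_s$, $0\le s\le\delta n$, where $B$ is a standard complex Brownian motion. By It\^o's formula, $\log Z$ increases by $\int_0^{\delta n}\|m_i(s)\|^2ds$ plus a martingale of variance $O(n)$. At both endpoints, $\operatorname{Var}\log Z=O(n)$ by the Gaussian Poincar\'e inequality in $(\cE,z_j,\sqrt{n_j}x_j)_j$. Since $m_i(s)$ is a martingale,
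\[
\E\|m_i(s)-m_i(0)\|^2=\E\|m_i(s)\|^2-\E\|m_i(0)\|^2 .
\]
By convexity and differentiability of $f$, this tends to zero uniformly in $s\le\delta n$ as $n\to\infty$ and then $\delta\to0$. Dividing the increment of $\log Z$ by $\delta n$ shows that $\|m_i\|^2\to q_i$ in probability. Thus all the overlaps above converge to $q_i$ with all moments. In particular, $\partial_\tau f=\prod q_i$. Put $\hat\gamma=\tau\prod q_i$.

\emph{Step 3: three relations.} Suppose $\hat\gamma>0$ and put $\hat d_i=(1-q_i)/q_i$. Gaussian integration by parts in $x_i$ gives
\[
n_i\E\ip{m_i}{x_i}=n\,\E\Big[\ip{x_i'-m_i}{x_i'}\Big(\tau\prod_{j\ne i}\ip{x_j}{x_j'}+\eta_i^{(n)}\Big)\Big].
\]
In the limit,
\begin{equation}\label{rel1}
\alpha_iq_i=\hat\gamma\hat d_i+\eta_i(1-q_i),
\end{equation}
so $q_i<1$. Put $\mathcal M=m_1\circ\dots\circ m_N$. Integration by parts in $\cE$ gives
\[
\E\ip{\mathcal M}{\cY}=\sqrt{\tau n}\ \E\Big[\prod_i\ip{m_i}{x_i}+\sum_i\ip{x_i'-m_i}{x_i'}\prod_{j\ne i}\ip{m_j}{x_j'}\Big].
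\]
We have $\|\mathcal M\|\to(\prod q_i)^{1/2}$ in $L^2$, and $\|\cY\|_{\inj}/\sqrt n$ is bounded in $L^2$. Hence \eqref{transport} implies
\begin{equation}\label{rel2}
\mu+\sqrt{f(\tau,0)}\ge\sqrt{\hat\gamma}\Big(1+\sum_i\hat d_i\Big).
\end{equation}
Finally, convexity gives $f(0,\eta')\ge f(\tau,\eta)-\hat\gamma+\sum(\eta_i'-\eta_i)q_i$. Choosing $\eta_i'=\alpha_i/\hat d_i$ and using $f\ge0$, we obtain
\begin{equation}\label{rel3}
\hat\gamma+\sum_i\eta_iq_i\ge\sum_i\alpha_i\big(\log(1+1/\hat d_i)-q_i\big).
\end{equation}

Fix $\tau>\tau_c$, and let points of differentiability $(\tau',\eta)$ tend to $(\tau,0)$ with $q$ convergent. The number $\hat\gamma\ge f(\tau',\eta)-f(0,\eta)$ stays bounded away from zero. In the limit, \eqref{rel1} gives $\hat\gamma\hat d_i=\alpha_iq_i>0$, and \eqref{rel3} becomes
\[
\hat\gamma\Big(1+\sum_i\hat d_i\Big)\ge\sum_i\alpha_i\log(1+1/\hat d_i).
\]
By \eqref{theta} and \eqref{rel2}, $\mu+\sqrt{f(\tau,0)}\ge\sqrt\theta$. Letting $\tau\downarrow\tau_c$ proves the case $k=1$.

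\emph{Step 4: several components.} We use the principle that chaos produces many nearly orthogonal maximizers \cite{Ch}. Fix $t\in(0,1)$ and independent copies $\cE_1',\dots,\cE_k'$ of $\cE$. Put $\cE_j=\sqrt{1-t^2}\,\cE+t\cE_j'$, and let $v_j$ be a unit rank-one tensor maximizing $\re\ip{\cE_j}{v}$. We claim that $\ip{v_1}{v_2}\to0$ in probability.

Otherwise, along a subsequence, there are $a>0$ and a fourth root of unity $\zeta$ such that $\re\ip{\zeta v_1}{v_2}\ge a$ with probability at least $a$. Shift $\cE_2'$ by $b\sqrt n\,\zeta v_1$, where $b>0$. Since $v_1$ is independent of $\cE_2'$, the shifted $\cE_2$ has relative entropy at most $b^2n$ with respect to the Gaussian law. Its injective norm exceeds $(\sqrt\theta+tab/2)\sqrt n$ with probability at least $a/2$. By Lemma~\ref{tail}(i), this event has Gaussian probability at most $\exp(-\sqrt\theta\,tab\,n/U+o(n))$. Data processing for relative entropy gives
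\[
\frac a2\cdot\frac{\sqrt\theta\,tab}{U}\,n\le b^2n+o(n),
\]
which is false for small $b$. This proves the claim.

Consequently, $\|\sum_jv_j\|^2=k+o(1)$ in probability. Also
\[
\re\ip{\cE}{v_j}\ge\|\cE_j\|_{\inj}-t\|\cE_j'\|_{\inj}=(1-t)\sqrt{\theta n}+o(\sqrt n)
\]
with probability tending to one. Testing against $\sum_jv_j$ gives $\Gamma_k(\Omega)\ge(1-t)^2k\theta n-o(n)$. Letting $t\to0$ completes the proof. \qed

\end{document}
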